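# Leading Constants for Reconstructing Bounded Degree Graphs Under the Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grebinski and Kucherov proved that, for constant $d$, asymptotically $24dn$ non-adaptive additive queries tell apart all graphs with $n$ vertices and maximum degree at most $d$. We reduce this to $\min(H_d,2)\,dn$, where $H_d=1+\frac12+\dots+\frac1d$, against a lower bound of $dn$. The bounds hold in the worst case: one fixed set of queries identifies every graph. In particular, the optimal number of queries for matchings is asymptotically $n$. The bound $2dn$ is attained by an explicit construction with nearly linear decoding time, which is optimal for one-sided bounded degree bipartite graphs. Finally, for every constant $d$, a deterministic algorithm reaches $dn$ if $o(n)$ of its queries may be answered in advance.

## 1 Introduction and Definitions

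In a combinatorial search problem, a hidden object must be identified from the answers to queries of a prescribed form. Our object is a simple graph $G$ on $V=\{1,\dots,n\}$. Under the *additive model*, a query is a set $X\subseteq V$, and its answer $\mu(X)$ is the number of edges with both ends in $X$. A *non-adaptive algorithm* for a class of graphs is a list of queries on which no two graphs of the class give the same answers. No probability of error is allowed. Let $\mathcal G(n,d)$ be the class of graphs of maximum degree at most $d$, and let $k(n,d)$ be the least length of such a list for $\mathcal G(n,d)$.

The main theorem of Grebinski and Kucherov [14], together with their counting bound, gives
$$(\tfrac12-o(1))\,dn\le k(n,d)\le(24+o(1))\,dn$$
for constant $d$. Later work extended the optimal order of growth to larger classes. Grebinski [13] treated degenerate graphs, Choi and Kim [10] graphs with a given number of edges, and Bshouty and Mazzawi [7] weighted hypergraphs. These are existence results, and they leave the leading constant open. The polynomial-time algorithms of optimal order due to Mazzawi [17] and Choi [9] are adaptive.

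Our main result is that, for constant $d$,
$$(1-o(1))\,dn\ \le\ k(n,d)\ \le\ (\min(H_d,2)+o(1))\,dn .$$
Thus $k(n,1)=(1+o(1))n$. For $d=2$ and $d=3$ the upper bounds are $3n$ and $5.5n$. The ratio between the upper and lower bounds falls from 48 to at most 2.

The value $2dn$ is where a union bound over independent random queries stops. There are about $n^{dn}$ pairs of graphs, and a query fails to separate a random pair with probability $\Omega(n^{-1/2})$. We first reach $2dn$ explicitly, for all $d$. That construction gives each vertex enough queries to find $d$ neighbours, so it pays twice for every edge. To go lower, we assign each pair of vertices to one of its ends and let many vertices share their queries. The main difficulty is to do this so that *every* graph spreads its edges evenly over the shared queries.

Section 2 prepares two kinds of $(0,1)$-matrices. Section 3 proves the lower bound, the two upper bounds and the two-round result. Section 4 considers particular classes. The sharing scheme is constructed in the Appendix.

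## 2 Weighted and Separating Matrices

Logarithms are binary, and $\deg_Y(u)$ is the number of neighbours of $u$ in $Y$. A matrix is *separating* for a set of vectors if it is injective on that set. We use four known facts.

* **BCH codes** [16]. For all $n,t$ there is an explicit binary matrix with $n$ columns and $t\lceil\log(n+1)\rceil$ rows in which any set of at most $2t$ columns is independent over $\mathbb F_2$. A vector of weight at most $t$ can be recovered from its syndrome in time polynomial in $t$ and $\log n$, using [3] to find roots.
* **Littlewood–Offord inequality** [11]. If $z$ has $s\ge1$ non-zero entries and $x$ is a uniform $(0,1)$-vector, then $\Pr(\langle x,z\rangle=0)\le 2^{-s}\binom{s}{\lfloor s/2\rfloor}\le(s+1)^{-1/2}$.
* **Sparse graphs** [10, 7]. The graphs with at most $m\ge2$ edges have a non-adaptive algorithm with $O(m\log n/\log m)$ queries.
* **Bounded differences** [5]. Suppose a function of $r$ independent variables changes by at most $c$ when one variable changes. Then its variance is at most $rc^2$, and it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(rc^2))$.

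The number of edges between disjoint sets $X,Y$ is $\mu(X\cup Y)-\mu(X)-\mu(Y)$. Consequently, if $A$ is the adjacency matrix between two disjoint vertex sets, and $M,M'$ are $(0,1)$-matrices with $k$ and $k'$ rows, then
$$MAM'^{\mathsf T}\ \text{ can be found with at most }(k+1)(k'+1)\text{ queries.}\tag{1}$$

### 2.1 Simulating Weights

**Definition 2.1** *A* $Q$-weighting *is a matrix with entries in $\{0,\dots,Q\}$ and at most one non-zero entry in each column.*

The next lemma descends from the detecting matrices of Lindström [15] and Cantor and Mills [8], in the Fourier form given by Bshouty [6]. Those constructions lead to a triangular system. We use a code to make the system diagonal.

**Lemma 1** *For large $k$ there are $k^+=(1+o(1))k$ and a power of two $Q(k)=k^{1/2-o(1)}$ such that every $Q(k)$-weighting $W$ with $k$ rows factors as $W=FM$. Here $M$ is an explicit $(0,1)$-matrix with $k^+$ rows, and $F$ is a rational matrix that can be applied in $O(k\log k)$ arithmetic operations.*

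**Proof:** Put $r=\lfloor\log(k/\log k)\rfloor$ and $t=\lceil r^{2/3}\rceil$. Let $\mathcal S$ consist of the vectors of $\mathbb F_2^r$ whose weight is within $t$ of $r/2$. By Chebyshev's inequality, $|\mathcal S|=(1-o(1))2^r$. Put
$$a=\lfloor r/2\rfloor-t-t\lceil\log(r+1)\rceil-1,\qquad Q=2^a .$$
For each $S\in\mathcal S$, the BCH construction gives a linear code $C_S$ with basis $c_0,\dots,c_a$ and minimum distance greater than $2t$, whose words are supported inside the support of $S$.

For $0\le w\le Q$, let $g_w:\mathbb F_2^{a+1}\to\{\pm1\}$ equal $1$ on the first $Q+w$ points. Its mean is $w/Q$. Write $\chi_S(z)=(-1)^{\langle S,z\rangle}$ and define
$$f_{S,w}(z)=\chi_S(z)\,g_w(\langle c_0,z\rangle,\dots,\langle c_a,z\rangle),\qquad z\in\mathbb F_2^r .$$
This is a linear combination of the characters $\chi_{S+c}$ with $c\in C_S$, and the coefficient of $\chi_S$ is $w/Q$. For $c\ne0$, the weight of $S+c$ is less than $r/2-t$, so $S+c\notin\mathcal S$.

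Suppose first that the rows of $W$ are indexed by elements of $\mathcal S$. Replace a column having entry $w$ in row $S$ by the $(0,1)$-vector $(1+f_{S,w})/2$. Let row $S$ of $F$ be $2Q\,2^{-r}\chi_S$. Since $0\notin\mathcal S$, orthogonality gives $W=FM$. The matrix $F$ is applied by a fast Walsh–Hadamard transform.

In general, split the rows into groups of at most $|\mathcal S|$ and treat each group separately. This uses $2^r\lceil k/|\mathcal S|\rceil=(1+o(1))k$ rows. □

With weights $1,D,D^2,\dots$ in each row, we recover the classical *detecting matrices*. For constant $D$, these have $O(m/\log m)$ rows and separate $\{0,\dots,D-1\}^m$.

### 2.2 Vectors with a Known Support

We shall need to separate vectors whose support becomes known only after the queries have been fixed. A family of matrices will do, provided that few of them fail on any one support.

**Lemma 2** *Fix positive integers $C,D$, let $w$ be large, and let $\Lambda\le w$. There are $(0,1)$-matrices $X_1,\dots,X_\Lambda$, each with $Cw$ columns and $k=\lceil2w\log(8D)/\log w\rceil$ rows, with the following property. For every set $S$ of at most $w$ columns, all but at most $C$ of the matrices separate the vectors in $\{0,\dots,D-1\}^{Cw}$ supported in $S$.*

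**Proof:** Let $X$ be uniformly random. Consider non-zero integer vectors with entries of absolute value less than $D$. One with $s$ non-zero entries lies in $\ker X$ with probability at most $(s+1)^{-k/2}$. Call it *light* if $s\le w/\log w$. Treating $s\le\sqrt w$ and $s>\sqrt w$ separately, the expected number of light vectors in the kernel is at most
$$2^{O(\sqrt w\log w)}2^{-k/2}+2^{o(w)}w^{-k/4}=o(1).$$
Condition on there being none. For fixed $S$, the conditional probability that $X$ fails on $S$ is at most
$$2(2D)^w(w/\log w)^{-k/2}\le4^{-w+o(w)}\le2^{-w}.$$
Take $\Lambda$ independent matrices from the conditional distribution. The probability that $C+1$ of them fail on a common $S$ is at most $2^{Cw}\Lambda^{C+1}2^{-(C+1)w}<1$. □

## 3 Reconstructing Bounded Degree Graphs

Let $\mathcal O(n,d)$ be the class of graphs in which every vertex has at most $d$ neighbours with a larger label. It contains $\mathcal G(n,d)$.

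### 3.1 Lower Bounds

We use the variance argument that goes back to Erdős and Rényi [12].

**Theorem 1** *Let $1\le d\le n^{o(1)}$. A non-adaptive algorithm needs $(1-o(1))dn$ queries for $\mathcal G(n,d)$, even if the graph is known to be bipartite between two given halves of $V$. It needs $(2-o(1))dn$ queries for $\mathcal O(n,d)$.*

**Proof:** An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$. Hence an answer of variance $O(dn)$ has entropy at most $(\frac12+o(1))\log n$. The entropies of the answers must add up to at least the entropy of the graph.

For the first bound, take $d$ disjoint parts of size $s=\lfloor n/2d\rfloor$ in each half. Join each of the $d^2$ pairs of opposite parts by an independent uniform perfect matching. The entropy is $d^2\log s!=(\frac12-o(1))dn\log n$. Each answer is a sum of $d^2$ independent hypergeometric variables, each of variance at most $s$.

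For the second bound, split the last $ds$ vertices into $d$ parts of size $s=\lfloor n/(d\log n)\rfloor$. Every other vertex independently chooses one neighbour in each part. The entropy is $(1-o(1))dn\log n$, and each answer is a sum of at most $dn$ independent indicators. □

### 3.2 An Explicit Algorithm

Like the algorithm of [14], ours is a product of two matrices. It extracts only the parity of each count, and removes the carries by decoding the vertices in order. Recovering a graph vertex by vertex from power sums of neighbourhoods is an idea also used, in a distributed model, by Becker et al. [2].

**Theorem 2** *There is an explicit non-adaptive algorithm for $\mathcal O(n,d)$ with $(2+o(1))dn$ queries and decoding time $n\cdot\mathrm{poly}(d,\log n)$. If only the vertices $1,\dots,n_0$ can have larger neighbours, then $2dn_0+o(dn)$ queries suffice. The error terms are uniform in $d$.*

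**Proof:** View the $d\lceil\log(n+1)\rceil$ rows of the BCH matrix as sets $Y\subseteq V$. Divide them into batches of $b=\lfloor\sqrt{\log n}\rfloor$ sets, the last possibly smaller. Put $k=\lceil n/4^b\rceil$ and $\ell=\log Q(k)=(\frac12-o(1))\log n$.

The sets of one batch partition $\{1,\dots,n_0\}$ into at most $2^b$ atoms. Cut each atom into pieces of $k\ell$ vertices, allowing one smaller piece. Arrange each piece in $k$ rows of at most $\ell$ vertices. In a row $u_0<u_1<\cdots$, give $u_i$ the weight $2^i$. Lemma 1 replaces this weighting by $k^+$ subsets $X$ of the piece. The number of sets $X$ for the batch is
$$x\le k^+\Big(\frac{n_0}{k\ell}+2^b\Big)=\frac{2n_0+o(n)}{\log n}.$$
For each of these $X$ and each $Y$ in the batch, either $X\cap Y=\emptyset$ or $X\subseteq Y$. Accordingly, $\sum_{u\in X}\deg_Y(u)$ equals
$$\mu(X\cup Y)-\mu(X)-\mu(Y)\qquad\text{or}\qquad\mu(X)+\mu(Y)-\mu(Y\setminus X).$$
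So a batch costs at most $(x+1)(b+1)$ queries. There are $(1+o(1))d\log n/b$ batches, which gives the stated total. Applying $F$, we obtain $\sum_i2^i\deg_Y(u_i)$ for every $Y$ and every row of its batch.

Now process the vertices in increasing order. On reaching $u$, we know all edges at smaller vertices. Fix $Y$, and let $u=u_j$ in its row. Subtract the known terms with $i<j$, divide by $2^j$, and reduce modulo 2. The result is the parity of $\deg_Y(u)$. After removing the contribution of the smaller neighbours of $u$, these parities form the BCH syndrome of its larger neighbours. There are at most $d$ of them, so they can be decoded.

The transforms, subtractions and syndrome decodings take $\mathrm{poly}(d,\log n)$ time per vertex. □

By Theorem 1, the constant 2 is optimal for $\mathcal O(n,d)$. Any further gain must use the degree bound at both ends of an edge.

### 3.3 Sharing Queries Between Vertices

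A *frame* is a tuple $(L;R_1,\dots,R_\kappa)$ of pairwise disjoint vertex sets. Its *windows* are the pairs $(L,R_J)$. A vertex $u\in L$ is *occupied* in this window if $\deg_{R_J}(u)>0$. The following lemma reads a frame at a cost governed by the number of occupied vertices.

**Lemma 3** *Fix $d$ and $\varepsilon>0$. There is a prime $p>d$ such that the following holds for every sufficiently large constant $\kappa$ and every constant integer $C$. Let $w$ be large, let $\nu=\Theta(\log w)$, and let $\phi:V\to\mathbb F_p^\nu$. For each frame with $|L|\le Cw$ there are at most*
$$(2+\varepsilon)\,\kappa w\,\frac{\nu\log p}{\log w}$$
*queries whose answers determine, for $G\in\mathcal G(n,d)$:*

1. *all the numbers $\deg_{R_J}(u)$ with $u\in L$;*
2. *in each window with at most $w$ occupied vertices, all the sums $\sum_{v\in R_J,\ uv\in G}\phi(v)$ with $u\in L$.*

**Proof:** By (1), a detecting matrix on $L$ gives item 1 with $O(w/\log w)$ queries. This is negligible because $\nu\to\infty$.

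Encode $\phi(v)$ by a linear code over $\mathbb F_p$ of distance greater than $C$ and length $\Lambda=\nu+O(\log\nu)$. Such a code exists by the Gilbert–Varshamov bound. Let $\phi_i(v)\in\{0,\dots,p-1\}$ be the $i$th symbol. Let $W_i$ be the weighting with $\kappa$ rows that has entry $\phi_i(v)$ at $(J,v)$ for $v\in R_J$. If $Q(\kappa)\ge p$, Lemma 1 gives $W_i=FM_i$.

Take $X_i$ from Lemma 2 with $D=dp$, keeping $|L|$ columns. Let $A$ be the adjacency matrix between $L$ and $\bigcup R_J$. By (1) we find $X_iAM_i^{\mathsf T}$, and hence $X_iAW_i^{\mathsf T}$.

Column $J$ of $AW_i^{\mathsf T}$ has entries less than $D$. It is supported on the occupied vertices of window $J$, which are known from item 1. If there are at most $w$ of them, this column is determined for all but $C$ values of $i$. Reducing modulo $p$ and correcting these erasures gives item 2.

The number of queries is at most $(1+o(1))\,\nu(\kappa^++1)\cdot2w\log(8dp)/\log w$. It meets the bound if first $p$ and then $\kappa$ are large enough. □

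We now describe how the edges are distributed among windows.

**Definition 3.1** *A* slot *at $u$ is a pair $(u,B)$ with $B\subseteq V\setminus\{u\}$. It holds the unordered pairs $uv$ with $v\in B$. A* layout *consists of:*

* *a family of slots that holds every pair of vertices exactly once;*
* *$T$ layers of $N$ frames each, giving $\Omega=TN\kappa$ windows;*
* *for each slot, at most one window in each layer that* serves *it.*

*A window $(L,R_J)$ may serve $(u,B)$ only if $u\in L$ and $B\subseteq R_J$.*

For a graph $G$, let $n_s(G)$ be the number of slots holding at least $s$ edges. For a window $\omega$, let $\mathrm{load}(\omega)$ be the number of slots that it serves and that hold an edge. Let $\mathrm{occ}(\omega)$ be its number of occupied vertices.

**Proposition 1** *Fix $d$, $0<\gamma<1/3$, and a sufficiently large $\kappa$. There are constants $T,\lambda>0$ such that, for all large $n$, some layout with $N\le n^\gamma$ has the following properties.*

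*(a) In each layer, every vertex lies in at most two of the sets $L$.*

*(b) There is a set $U$ of at most $\gamma n$ vertices with this property. For every slot $(u,B)$ with $u\notin U$, and every set $D$ of at most $2d$ vertices outside $B$, at least $(1-\gamma)\lambda$ windows $(L,R_J)$ serve the slot and satisfy $R_J\cap D=\emptyset$.*

*(c) For every $G\in\mathcal G(n,d)$, writing $\bar m=\lambda n_1(G)/\Omega$,*
$$\sum_\omega|\mathrm{load}(\omega)-\bar m|\le\gamma\lambda n,\qquad\sum_\omega\max(\mathrm{occ}(\omega)-\bar m,0)\le\gamma\lambda n .$$

The proof is in the Appendix. Fix a small $\varepsilon>0$ and put $\gamma=\varepsilon^3/(9d)$. Choose $p$ and $\kappa$ suitable for Lemma 3 and Proposition 1, and fix the layout.

We spread the power sums of each slot over its windows by an erasure code, in the manner of Alon, Edmonds and Luby [1]. Higher power sums receive fewer queries, as in generalized concatenated codes [4].

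**Lemma 4** *Let $dn\ge m_1\ge\dots\ge m_d\ge0$. For large $n$, there are $2\sum_sm_s+O(\varepsilon n)$ queries that distinguish each $G\in\mathcal G(n,d)$ satisfying $n_s(G)\le m_s$ for all $s$ from every other graph of $\mathcal G(n,d)$. The implied constant depends only on $d$.*

**Proof:** Put
$$k=\lceil(1-\varepsilon)\lambda\rceil,\qquad\nu=\Big\lceil\frac{\log n}{k\log p}\Big\rceil,\qquad w_s=\Big\lceil\frac{\lambda(m_s+2\varepsilon n)}{\Omega}\Big\rceil .$$
Give the vertices distinct labels $x_v$ in the field with $p^{\nu k}$ elements. Identify its additive group with the polynomials of degree less than $k$ over $\mathbb F_{p^\nu}$. Let $\psi_1,\dots,\psi_T$ be the evaluations at $T$ distinct points. They are additive, and any $k$ of them determine their argument.

For each $s\le d$, each layer $t$, and each frame of that layer with $|L|\le n/(\gamma N)$, apply Lemma 3 with $w=w_s$ and $\phi(v)=\psi_t(x_v^s)$. This is allowed because $w_s=\Theta(n/N)$. Since $\log w_s\ge(1-\gamma-o(1))\log n$, the total cost is at most
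$$\sum_s(2+\varepsilon)\,\Omega w_s\frac{\nu\log p}{\log w_s}\le2\sum_sm_s+O(\varepsilon n).$$
Add the query $V$, and the $O(\varepsilon n)$ queries that identify graphs with at most $\varepsilon dn$ edges.

Suppose that $G$ and $G'$ give the same answers. Delete their common edges. The answers remain equal, and no $n_s(G)$ increases. We must show that both graphs are now empty.

Let $s\le d$ be the largest index with $n_1(G)\le m_s+\varepsilon n$; the index 1 qualifies. Call a window *bad* if $|L|>n/(\gamma N)$, or if it has more than $w_s$ occupied vertices in $G$. By (a), at most $2\gamma\Omega$ windows are bad for the first reason. Since $w_s-\bar m\ge\varepsilon\lambda n/\Omega$, property (c) shows that at most $\gamma\Omega/\varepsilon$ are bad for the second. By (c) again, the total load of the bad windows is at most
$$(2\gamma+\gamma/\varepsilon)\lambda n_1(G)+\gamma\lambda n\le4d\gamma\lambda n/\varepsilon .$$
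Among the slots holding an edge of $G$, set aside those served by more than $\varepsilon\lambda/2$ bad windows, and those at vertices of $U$. Their number is at most $8d\gamma n/\varepsilon^2+d\gamma n\le\varepsilon n$.

Let $(u,B)$ be any other slot holding an edge of $G$. Let $P$ and $P'$ be the sets of neighbours of $u$ in $B$, in $G$ and $G'$ respectively. Apply (b) with $D$ the set of neighbours of $u$ outside $B$ in $G\cup G'$. We obtain at least $(1-\gamma-\varepsilon/2)\lambda$, hence at least $k$, serving windows that are not bad and avoid $D$. They lie in distinct layers. In each of them, the neighbours of $u$ in $R_J$ are exactly $P$ in $G$ and $P'$ in $G'$. As $w_1\ge\dots\ge w_s$, Lemma 3 yields
$$|P|=|P'|,\qquad\sum_{v\in P}x_v^j=\sum_{v\in P'}x_v^j\quad(1\le j\le s).$$
If $|P|\le s$, Newton's identities give $P=P'$, because $p>d$. This is impossible, since $P$ is non-empty and the graphs have no common edge.

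Thus at most $\varepsilon n$ slots hold between 1 and $s$ edges of $G$. If $s<d$, then $n_1(G)\le m_{s+1}+\varepsilon n$, contrary to the choice of $s$. So $s=d$, and $G$ has at most $\varepsilon dn$ edges. The query $V$ shows the same for $G'$. The remaining queries now force $G=G'$, so both are empty. □

**Theorem 3** *For every constant $d$,*
$$k(n,d)\le(\min(H_d,2)+o(1))\,dn .$$
*In particular, $k(n,1)=(1+o(1))n$.*

**Proof:** Each edge is held by exactly one slot, so $n_s(G)\le dn/(2s)$ for every $G\in\mathcal G(n,d)$. Lemma 4 with $m_s=dn/(2s)$ gives $H_d\,dn+O(\varepsilon n)$ queries, and $\varepsilon$ is arbitrary. Theorem 2 gives the other upper bound, and Theorem 1 gives the lower bound for $d=1$. □

The factor $H_d$ arises only because the numbers $n_s(G)$ are unknown when the queries are chosen. They can be estimated cheaply.

**Theorem 4** *For every constant $d$, a deterministic two-round algorithm reconstructs every graph of $\mathcal G(n,d)$ with $o(n)$ queries in the first round and at most $(1+o(1))dn$ in the second.*

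**Proof:** First find $\deg_{R_J}(u)$ for all windows and all $u\in L$, using detecting matrices. One frame costs $O(|L|/\log n+\sqrt n)$ queries. By (a) and $N\le n^\gamma$, the total is $o(n)$.

By (b), the number of edges in a slot at $u\notin U$ is the minimum of $\deg_{R_J}(u)$ over its serving windows. We therefore know the number $n'_s$ of such slots holding at least $s$ edges. Put $m_s=n'_s+\gamma dn$. Then $n_s(G)\le m_s$ and $\sum_sm_s\le dn/2+\gamma d^2n$. Apply Lemma 4 in the second round, and let $\varepsilon$ tend to zero slowly. □

## 4 Case Studies

### 4.1 Bipartite Graphs

Suppose the two sides are known and have $n$ vertices each, and the degrees on one side are at most a constant $d$. The bound in [14] is $8dn$. Number the bounded side first. Theorem 2 then gives $(2+o(1))dn$ explicit queries. By Theorem 1 applied to $2n$ vertices, this is optimal, even when the degrees on both sides are bounded.

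### 4.2 Hamiltonian Cycles

For this class, [14] gives $48n$ non-adaptive queries, or $14n$ with an adaptive first stage. Theorem 3 gives $(3+o(1))n$ non-adaptive queries, and Theorem 4 gives $(2+o(1))n$ in two rounds.

A non-adaptive algorithm needs $(2-o(1))n$ queries. Indeed, a uniform Hamiltonian cycle has entropy $(1-o(1))n\log n$. Generate it from a random ordering of $V$. An answer is then a sum of $n$ indicators, one for each pair of cyclically consecutive positions. Indicators of disjoint pairs have non-positive covariance, so the variance is $O(n)$ and the proof of Theorem 1 applies.

### 4.3 General Graphs

For unrestricted graphs, [14] gives the non-adaptive lower bound $n^2/(2\log n)$ and an upper bound four times as large. Lemma 1 attains the lower bound asymptotically.

Cut $V$ into blocks of size $s=\lceil n/\log^2n\rceil$, allowing one smaller block, and query the pairs inside blocks individually. Choose $\ell=(\frac12-o(1))\log n$ with $2^\ell\le Q(k)$ for all $k\ge n/\log^3n$. Consider two blocks, with adjacency matrix $A$ between them. Let $W$ arrange the first block in $\lceil s/\ell\rceil$ rows with weights $1,2,\dots,2^{\ell-1}$. Let $W'$ arrange the second in $\lceil s/2\rceil$ rows with weights $1,2^\ell$.

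The binary digits of the entries of $WAW'^{\mathsf T}$ are the entries of $A$. By Lemma 1 and (1), this matrix costs $(1+o(1))s^2/\log n$ queries. The total is $(\frac12+o(1))n^2/\log n$.

## 5 Remarks

For $d\ge2$ we have not determined the leading constant of $k(n,d)$. The remaining factor is $3/2$ for $d=2$, $11/6$ for $d=3$, and 2 for larger $d$. Theorem 4 removes it at the price of a small preliminary round, and it is open whether that round can be avoided. The queries of Lemma 4 work for every graph, but their existence is proved probabilistically, and we do not claim an efficient decoder for them.

## Appendix: Proof of Proposition 1

We orient the complete graph and cover its arcs by random rectangles, each pointing almost entirely in one direction. Three mechanisms are superimposed, for pairs at three scales. Their densities are chosen so that they rarely interfere. We write $[\cdot]$ for the indicator of a statement.

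### A.1 One-Directional Rectangles

**Lemma 5** *Let $g\ge1$, $o\in\mathbb F_2$ and $\theta=2^{-g-1}$. Put $e(x,\tilde x)=1+2^{g+1}[x=\tilde x]$. There is a random pair $(A,A')$ of subsets of $\mathbb F_2^{2g}$ such that:*

1. *$\Pr(x\in A)=\Pr(y\in A')=\theta$, and $\Pr(x\in A,\ y\in A')=2\theta^2[\langle x,y\rangle=o]$;*
2. *$\Pr(x,\tilde x\in A)\le\theta^2e(x,\tilde x)$, and likewise for $A'$;*
3. *$\Pr(x,\tilde x\in A,\ y,\tilde y\in A')\le16\,\theta^4e(x,\tilde x)\,e(y,\tilde y)$.*

**Proof:** Choose a uniform invertible matrix $\Pi$. Write $\Pi x=(x_1,x_2)$ and $\Pi^{-\mathsf T}y=(y_1,y_2)$, with halves of length $g$. Then $\langle x,y\rangle=\langle x_1,y_1\rangle+\langle x_2,y_2\rangle$. For independent uniform $\alpha,\beta\in\mathbb F_2^g$ and $s\in\mathbb F_2$, set
$$A=\{x:x_1=\alpha,\ \langle x_2,\beta\rangle=s\},\qquad A'=\{y:y_2=\beta,\ \langle\alpha,y_1\rangle=s+o\}.$$
Both marginal probabilities are $\theta$. Given $\Pi$, exactly one triple $(\alpha,\beta,s)$ gives $x\in A$ and $y\in A'$ if $\langle x,y\rangle=o$, and none does otherwise. This proves item 1.

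The subspace $Z=\{x:x_1=0\}$ is uniform of dimension $g$, and $Z^\perp=\{y:y_2=0\}$. Each contains a given non-zero vector with probability at most $2^{-g}$. For distinct $x,\tilde x$ to lie in $A$, we need $x-\tilde x\in Z$, one non-trivial linear condition on $\beta$, and prescribed values of $\alpha$ and $s$. The probability is at most $2^{-g}\cdot\frac12\cdot\theta=\theta^2$. This and the symmetric argument prove item 2.

The probability in item 3 is at most $2\theta^2\Pr(x-\tilde x\in Z,\ y-\tilde y\in Z^\perp)$. Given that $Z$ contains a fixed non-zero vector, $Z^\perp$ is a uniform $g$-dimensional subspace of a fixed hyperplane. It then contains a given non-zero vector with probability at most $2^{1-g}$. So if both differences are non-zero, the bound is $2\theta^22^{1-2g}=16\theta^4$. If one or both vanish, use $2^{-g}$ or $1$ in place of $2^{1-2g}$. □

### A.2 The Layout

Fix an integer $h$ with $2/(h+1)<\gamma$. Let $\eta>0$ be small and $\kappa\ge1/\eta$. Choose integers $K,q,\Theta_0,T$ in this order, each large in terms of everything before it. Constants in $O(\cdot)$ depend only on $d$ and $h$. It suffices to prove (a), and to prove (b) and (c) with $O(\eta)$ in place of $\gamma$.

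**Types.** Assign the numbers $4K\cdot2^i$, $1\le i\le\binom K2$, to the unordered pairs $\pi$ from $\{1,\dots,K\}$, and call them $g_\pi$. For a set $S$ of pairs, let $g(S)=\sum_{\pi\in S}g_\pi$. Then
$$|g(S)-g(S')|\ge4K\quad\text{whenever }S\ne S'.\tag{2}$$
A *type* is a tuple $(c,a,(z_\pi)_\pi,i)$, where $1\le c\le K$, $1\le a\le q$, $z_\pi\in\mathbb F_2^{2g_\pi}$ and $1\le i\le\Theta_0$. Let $\Theta$ be the number of types.

We may assume $n=Kqb^{h+1}$ with $\Theta\mid b$. For other $n$, build the layout on $(1+o(1))n$ vertices and delete the surplus. Divide $V$ equally among the types, and identify each type with its set of vertices. Vertices with the same $c$ form a *cluster*, and those with the same $(c,a)$ form a *group*. Make the vertices of each group the leaves of an ordered tree of depth $h$. Its root has $b^2$ children, and its other internal nodes have $b$ children.

**Slots.** Orient the pairs as follows.

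* If $u,v$ lie in different clusters $c,c'$, put $u\to v$ when $\langle z_\pi(u),z_\pi(v)\rangle=[c<c']$, where $\pi=\{c,c'\}$. Exactly one direction satisfies this rule.
* Between two groups of one cluster, orient towards the later group, that is, the larger $a$.
* Inside a group, the ancestors of $u$ and $v$ are distinct siblings at a unique depth $j$. Orient towards the later sibling.

Arcs of the first two sorts have *level* 0, and those of the third have level $j$. A slot at $u$ consists of all its out-neighbours of one type at one level, if there are any. The *kind* of a slot $(u,B)$ is the triple formed by the type of $u$, the type of $B$, and the level.

**A random layer.** Put
$$\delta=\eta\prod_\pi2^{-g_\pi-1},\qquad\rho=\frac{\eta\delta}{q},\qquad\lambda=\rho T,\qquad N=\Big\lceil\frac{b^2}{\eta q}\Big\rceil .$$
Then $N\le n^\gamma$ for large $n$. Make the following *coarse choices*, using independent randomness throughout.

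1. Declare each cluster *left* or *right* with equal probability. For each ordered pair $(c,c')$ of distinct clusters, draw $(A_{cc'},A'_{cc'})$ from Lemma 5 with $g=g_{\{c,c'\}}$ and $o=[c<c']$. A type in a left cluster $c$ *passes* if $z_{\{c,c'\}}\in A_{cc'}$ for all right $c'$. A type in a right cluster $c'$ passes if $z_{\{c,c'\}}\in A'_{cc'}$ for all left $c$. Given the sides, all types of a cluster $c$ pass with the same probability $p_c\ge\delta$. Put each passing left type in $L^1$ with probability $2\eta/(qp_c)$. Put each passing right type in $R^1$ with probability $\delta/p_{c'}$.
2. With probability $\eta^2$, each cluster chooses a uniform *pivot* among its groups. Let $L^2$ be the union of the pivots. Put each type lying in a later group than the pivot of its cluster in $R^2$ with probability $\delta/\eta$.
3. Each group *selects* depth $j$ with probability $\eta\delta$ for each $j=1,\dots,h$. Otherwise it selects no depth.
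4. Each type receives a uniform colour in $\{1,\dots,\kappa\}$.

Next make the *fine choices*. Every vertex receives a uniform bin in $\{1,\dots,N\}$. Independently, every non-root tree node receives a uniform bin with probability $1/q$, and no bin otherwise. A leaf makes separate choices as a vertex and as a node. A node is *active* if it has a bin and its group has selected its depth.

For bin $i$, let $\tilde L$ consist of the vertices of $L^1\cup L^2$ in bin $i$, together with the leaves below the active nodes in bin $i$. Let $R$ consist of $R^1\cup R^2$, together with the leaves below the later siblings of those nodes. Frame $i$ has $L=\tilde L\setminus R$, and its sets $R_J$ are the colour classes of $R$. Property (a) is immediate.

A level-0 slot $(u,B)$ between clusters is *offered* if $u\in L^1$ and $B\subseteq R^1$. A level-0 slot inside a cluster is offered if $u\in L^2$ and $B\subseteq R^2$. In both cases its *owner* is $u$. The owner of a level-$j$ slot is the depth-$j$ ancestor of $u$, and the slot is offered if its owner is active. The offer goes to the window given by the owner's bin and the colour of $B$. That window serves the slot unless $u\in R$.

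Every slot is offered with probability exactly $\rho$. In the three cases this probability is
$$\frac14\cdot2p_cp_{c'}\cdot\frac{2\eta}{qp_c}\cdot\frac{\delta}{p_{c'}},\qquad\frac{\eta^2}{q}\cdot\frac\delta\eta,\qquad\eta\delta\cdot\frac1q .$$
The layout consists of $T$ independent layers.

### A.3 Interference

Call an ordered pair $(u,v)$, possibly with $u=v$, *stray* in a layer if some window has $u\in\tilde L$ and $v\in R_J$, although no slot at $u$ containing $v$ is offered to that window. The table gives necessary conditions for each mechanism to put $u$ in a set $\tilde L$, and to put a vertex of type $\tau$ in a set $R$.

| Mechanism | Condition on $u$ | Probability | Condition on $\tau$ | Probability |
|---|---|---|---|---|
| 1 | $u\in L^1$ | $\rho/\delta$ | $\tau\subseteq R^1$ | $\delta/2$ |
| 2 | $u\in L^2$ | $\eta\rho/\delta$ | $\tau\subseteq R^2$ | $\le\eta\delta$ |
| 3 | $u$ is below an active node | $h\rho$ | its group selects a depth | $h\eta\delta$ |

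Let $\mathcal E(u,\tau)$ be the event that one of the following occurs:

* a condition on $u$ and a condition on $\tau$ from different rows both hold;
* both conditions of row 2 hold, and the clusters differ;
* both conditions of row 3 hold, and the groups differ;
* $u$ is below an active depth-1 node that shares its bin with a sibling.

In the first three cases the two conditions are independent. The fourth has probability at most $\rho b^2/(qN)\le\eta\rho$. Since $\delta\le\eta$, we get $\Pr\mathcal E(u,\tau)=O(\eta\rho)$.

Suppose $v$ has type $\tau$, the event $\mathcal E(u,\tau)$ fails, and some frame has $u\in\tilde L$ and $v\in R$. Then one mechanism is responsible for both memberships. For mechanisms 1 and 2, we have $u\to v$ and the corresponding slot is offered there; for mechanism 1 this uses item 1 of Lemma 5. The same holds for mechanism 3 when a single node is responsible for both.

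Hence $(u,v)$ can be stray only through a *coincidence*: at some depth $j\ge2$, the ancestor of $u$ shares its bin with a different node that is a sibling of the ancestor of $v$. This has probability at most $hb/N$. The probability that some pair has coincidences in $2h+3$ layers is at most $n^2(Thb/N)^{2h+3}$, which tends to 0 as $b\to\infty$.

Two slots at $u$ are offered to the same window with probability at most $\rho/\kappa\le\eta\rho$. Indeed, if their sets $B$ have different types, the colours must agree. If the types are equal, the slots have different positive levels and are never offered in the same layer.

Call $u$ *regular* if, over the $T$ layers:

* each slot at $u$ is offered at least $(1-\eta)\lambda$ times;
* each event $\mathcal E(u,\tau)$ occurs at most $\eta\lambda$ times more than expected;
* any two slots at $u$ are offered to a common window at most $2\eta\lambda$ times.

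The number of conditions is bounded independently of $T$ and $n$. For large $T$, Chebyshev's inequality shows that $u$ is irregular with probability at most $\eta\rho/10$. So with probability at least $0.9-o(1)$, the set $U$ of irregular vertices has size at most $\eta\rho n$, and every pair $(u,v)$ with $u\notin U$ is stray in $O(\eta\lambda)$ layers.

This proves (b). An offer of $(u,B)$ is unsuitable only if $(u,u)$ is stray, or $(u,v)$ is stray for some $v\in D$, or a slot at $u$ containing some $v\in D$ is offered to the same window.

For $G\in\mathcal G(n,d)$, let $\ell(\omega)$ count the slots that hold an edge and are offered to $\omega$. Such a slot is served unless $(u,u)$ is stray. An occupied vertex either has a slot counted by $\ell(\omega)$, or begins a stray pair that is an edge. An ordered pair lies in at most two windows per layer, and $T|U|\le\eta\lambda n$. Therefore both $\sum_\omega(\ell-\mathrm{load})$ and $\sum_\omega\max(\mathrm{occ}-\ell,0)$ are $O(\eta\lambda n)$. For (c), it remains to prove
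$$\sum_\omega|\ell(\omega)-\bar m|=O(\eta\lambda n)\quad\text{for all }G\in\mathcal G(n,d).\tag{3}$$

### A.4 Balancing the Coarse Choices

Let $\zeta$ be the outcome of the coarse choices in one layer. Let $f_J(\sigma,\zeta)$ be the conditional probability that a slot of kind $\sigma$ is offered to a window of colour $J$. Fix $G$, and let $F_J(\zeta)$ be the sum of these probabilities over the slots holding an edge. Its mean is $\rho n_1(G)/\kappa$. We claim that
$$\mathbb E\,|F_J-\mathbb EF_J|\le\eta\rho n/\kappa .\tag{4}$$

Choose one edge from each of these slots. In this subsection, "arc" means one of the chosen edges with its orientation.

Given the sides, the pairs $(A,A')$, the pivots and the selected depths, the remaining coarse choices are independent between types. Those of one type affect at most $dn/\Theta$ arcs. The conditional variance of $F_J$ is thus at most $d^2n^2/\Theta$. For large $\Theta_0$, replacing $F_J$ by its conditional mean costs at most $\eta\rho n/(4\kappa)$ in (4).

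That conditional mean is $(\rho/\kappa)(\Sigma_1+\Sigma_2+\Sigma_3)$, where
$$\Sigma_1=2\sum_{c\text{ left},\ c'\text{ right}}Z_{cc'},\qquad Z_{cc'}=\frac{\#\{\text{arcs from }c\text{ to }c'\text{ whose ends both pass}\}}{p_cp_{c'}},$$
$$\Sigma_2=\frac q{\eta^2}\,\#\{\text{arcs from a pivot to a later group of its cluster}\},$$
$$\Sigma_3=\frac1{\eta\delta}\,\#\{\text{arcs inside a group whose level is its selected depth}\}.$$
It suffices to show $\mathbb E|\Sigma_i-\mathbb E\Sigma_i|\le\eta n/4$ for each $i$. A group meets at most $dn/(Kq)$ arcs. Independence between clusters, and between groups, gives
$$\operatorname{Var}\Sigma_2\le\frac{d^2n^2}{\eta^2K},\qquad\operatorname{Var}\Sigma_3\le\frac{hd^2n^2}{\eta\delta Kq}.$$
These are small enough by the choice of $K$ and then $q$.

For $\Sigma_1$, condition on the sides. Fix a left cluster $c$ and a right cluster $c'$. Let $\pi=\{c,c'\}$, and let $m_{cc'}\le dn/K$ be the number of arcs from $c$ to $c'$. Define
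$$Z^*_{cc'}=\mathbb E(Z_{cc'}\mid A_{cc'},A'_{cc'})=4^{g_\pi+1}\,\#\{\text{arcs }uv\text{ from }c\text{ to }c':z_\pi(u)\in A_{cc'},\ z_\pi(v)\in A'_{cc'}\}.$$
By Lemma 5, its mean is $2m_{cc'}$.

Let $S$ be a set of pairs containing $c$, and $S'$ a set of pairs containing $c'$. Let $r(S,S')$ count the ordered pairs of arcs from $c$ to $c'$ whose tails agree in the coordinates $z$ indexed by $S$, and whose heads agree in those indexed by $S'$. Types have equal size and degrees are at most $d$. Using only the tails, or only the heads, we get
$$r(S,S')\le m_{cc'}\frac{dn}K\,4^{-\max(g(S),g(S'))}.$$
Consequently
$$\xi(S,S'):=2^{|S|+|S'|+g(S)+g(S')}\,r(S,S')\le m_{cc'}\frac{dn}K\,2^{|S|+|S'|-|g(S)-g(S')|}.$$

Expand the second moments as sums over pairs of arcs. Item 3 of Lemma 5 gives
$$\mathbb E(Z^*_{cc'})^2\le16\sum_{S,S'\subseteq\{\pi\}}\xi(S,S')=O(m_{cc'}n/K).$$
In $\mathbb EZ_{cc'}^2$, the term for each pair of arcs is multiplied by one factor for every other rectangle constraining $c$ or $c'$. These rectangles are independent, and item 2 bounds each factor by the corresponding $e(\cdot,\cdot)$. Expanding the product gives
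$$\mathbb E(Z_{cc'}-Z^*_{cc'})^2=\mathbb EZ_{cc'}^2-\mathbb E(Z^*_{cc'})^2\le16\sum_{S\cup S'\not\subseteq\{\pi\}}\xi(S,S').$$
Only $\pi$ contains both $c$ and $c'$, so $S\ne S'$ throughout the last sum. By (2) and $\sum_S2^{|S|}\le3^K$, the right side is at most $16(dn/K)^2(9/16)^K$. Replacing every $Z_{cc'}$ by $Z^*_{cc'}$ therefore changes $\Sigma_1$ by $O(nK(3/4)^K)$ in expected absolute value.

Given the sides, the variables $Z^*_{cc'}$ are independent, so their sum has conditional variance $O(n^2/K)$. Its conditional mean changes by $O(n/K)$ when one cluster changes side, so that mean also has variance $O(n^2/K)$. For large $K$, this proves (4).

The outcome $\zeta$ takes finitely many values, and its law does not depend on $T$ or $n$. For large $T$, with probability at least $0.9$, every value occurs among $\zeta_1,\dots,\zeta_T$ at most twice as often as expected. Then, simultaneously for all graphs $G\in\mathcal G(n,d)$ and all kinds $\sigma$,
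$$\sum_{t,J}\Big|F_J(\zeta_t)-\frac{\rho n_1(G)}\kappa\Big|\le2\eta\lambda n,\qquad\sum_{t,J}f_J(\sigma,\zeta_t)\le2\lambda .\tag{5}$$

### A.5 Balancing the Fine Choices

Fix coarse outcomes satisfying (5). Expectations now refer to the fine choices. A window of colour $J$ in layer $t$ has $\mathbb E\ell(\omega)=F_J(\zeta_t)/N$. Hence $\sum_\omega|\mathbb E\ell(\omega)-\bar m|\le2\eta\lambda n$. We bound the deviations of $\ell$ from its mean one level at a time.

Consider a level with $P$ owners, namely all vertices at level 0 and all depth-$j$ nodes at level $j$. Then $P\ge Kqb^2$, and each owner has at most $\beta=dn/P$ slots holding an edge. Let $y(o,\sigma)$ count those with owner $o$ and kind $\sigma$.

Where a slot is offered depends only on its kind and on its owner's fine choice. Thus the contribution $\ell_y(\omega)$ of this level is linear in $y$. Extend it by the same rule to all real arrays $y\ge0$ with $\sum_\sigma y(o,\sigma)\le\beta$ for each $o$. The function
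$$\Phi(y)=\sum_\omega|\ell_y(\omega)-\mathbb E\ell_y(\omega)|$$
is convex. It therefore attains its maximum at one of the at most $(\Theta^2+1)^P$ vertices of this product of simplices.

Fix such a vertex $y$. Each $\ell_y(\omega)$ is a sum of independent variables in $[0,\beta]$, so its variance is at most $\beta\,\mathbb E\ell_y(\omega)$. By (5), $\sum_\omega\mathbb E\ell_y(\omega)\le2\lambda dn$. The Cauchy–Schwarz inequality gives
$$\mathbb E\Phi(y)\le\sqrt{\Omega\beta\cdot2\lambda dn}=d\lambda n\sqrt{\frac{2\kappa N}{\rho P}}\le d\lambda n\sqrt{\frac{4\kappa}{\eta^2\delta Kq}}\le\eta\lambda n,$$
by the choice of $q$. Changing one of the $TP$ fine choices changes $\Phi(y)$ by at most $2\beta$. Hence
$$\Pr(\Phi(y)>2\eta\lambda n)\le\exp\Big(-\frac{\eta^2\rho^2TP}{2d^2}\Big).$$
The constant $T$ was chosen after $\Theta$ and $\rho$. So the sum of these probabilities, over all vertices $y$ and all $h+1$ levels, tends to 0. This proves (3).

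The events required in A.3, A.4 and A.5 hold together with probability at least $0.8-o(1)$. Taking $\eta$ small in terms of $d$, $h$ and $\gamma$ completes the proof of Proposition 1. □
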